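\documentclass{amsart}
\usepackage{amssymb}
\def\N{{\mathbb N}}
\def\E{{\mathbb E}}
\def\I{\mathcal I}
\def\J{\mathcal J}
\def\G{\mathcal G}
\def\cS{\mathcal S}
\def\cP{\mathcal P}
\def\p{\mathfrak p}
\def\q{\mathfrak q}
\def\pp{\mathfrak P}
\def\qq{\mathfrak Q}
\def\bp{{\bf p}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title[Sufficientness and discrete DAG models]{Johnson's sufficientness postulate for contingency tables and the Dirichlet priors of discrete DAG models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine all priors on a contingency table for which the predictive probability of each cell depends on the data only through the marginal counts of that cell. For a single variable this is W.~E.~Johnson's sufficientness postulate. We assume that each variable has at least three levels and that every finite sample has positive probability. We assume no graph, no independence of parameters and no density. We prove that the random table is, up to constant factors, a product of independent Dirichlet vectors of conditional probabilities, and that these vectors are arranged acyclically at every cell.

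If, as in Johnson's formulation, the predictive rule does not depend on the labels of the levels, the solutions are exactly the directed acyclic graph models with independent symmetric Dirichlet priors, possibly degenerate. In general the graph may change with the context. As further consequences, we find all laws whose moments have the form that Massam and Weso\l owski obtained for the $\cP$-Dirichlet, and we characterize the hyper Dirichlet without assuming any Markov property.
\end{abstract}

\maketitle

\section{Introduction}
The standard Bayesian analysis of a discrete random vector ${\bf X}=(X_v,\,v\in V)$ rests on three choices. The cell probabilities factorize along a directed acyclic graph (DAG). The vectors of conditional probabilities of a variable, one for each variable and each configuration of its parents, are independent. Each of these vectors is Dirichlet. The second choice is the local and global independence of Spiegelhalter and Lauritzen (1990). The priors of Cooper and Herskovits (1992) and of Heckerman, Geiger and Chickering (1995), and the hyper Dirichlet of Dawid and Lauritzen (1993), are all of this kind.

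The known characterizations derive the third choice from the first two. Geiger and Heckerman (1997) did so for a complete graph, assuming a positive density and parameter independence in two directions. Rusakov and Geiger (2001) showed that local independence cannot be omitted. Massam and Weso\l owski (2016) removed the density assumption and treated separating families $\cP$ of moral DAGs with a given decomposable skeleton. They called the resulting laws $\cP$-Dirichlet. In all these results the graph and the independence of the parameters are hypotheses.

For one variable there is an older characterization, which refers only to observations. Johnson (1932) postulated that the probability that the next term of an exchangeable sequence takes a given value depends only on the sample size and on the number of past occurrences of that value. With three or more values, the prior is then Dirichlet or a point mass. Zabell (1982) proved this when the rule may also depend on the value. Related postulates have been studied for Markov chains (Zabell, 1995), species sampling (Bacallado et al., 2017) and feature sampling (Camerlenghi and Favaro, 2021).

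In a contingency table, a past observation may resemble a cell $x$ without being equal to it, by agreeing with $x$ on some of the variables. Johnson's postulate discards this information. The postulate that keeps it is the following.

\vspace{2mm}\noindent
{\bf (S)} {\em The probability that the next observation is $x$ depends only on $x$ and on the numbers, one for each $A\subset V$, of past observations that agree with $x$ on $A$.}

\vspace{2mm}\noindent
The moment formula of Massam and Weso\l owski shows that every $\cP$-Dirichlet satisfies (S). So does every product of Dirichlet laws along a DAG. Rules of this type have also been proposed in inductive logic as models of analogy, see Romeijn (2006). To our knowledge, no converse has been proved for more than one variable.

Our main result, Theorem \ref{main}, gives all solutions of (S) when each variable has at least three levels. We call them split Dirichlet laws. The theorem shows that all three choices above follow from (S), in a form that allows for context-specific structure and for probabilities that are known exactly. When the rule is the same for all cells, the conclusion is simplest (Theorem \ref{sym}): there is a DAG, the conditional probabilities along it are independent, and each is symmetric Dirichlet or uniform. Without this symmetry, the parents of a variable and the directions of the edges may depend on the values of other variables.

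Such structures are familiar as modelling devices. They appear in context-specific independence (Boutilier et al., 1996), contingent Bayesian networks (Milch et al., 2005) and staged trees (Smith and Anderson, 2008). Products of Dirichlet laws on trees go back at least to Dennis (1991), and Freeman and Smith (2011) derived such priors for staged trees from independence assumptions. Here the structure and the independence are conclusions.

Section \ref{prelim} fixes the notation. Split Dirichlet laws are defined in Section \ref{defs}, their moments are given in Section \ref{mom}, and their properties as priors in Section \ref{prior}. Section \ref{char} contains the characterization and its special cases, including a converse to the moment formula of Massam and Weso\l owski and a characterization of the hyper Dirichlet. Theorem \ref{main} is proved in the Appendix. The only outside result used in that proof is de Finetti's theorem.

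\section{Preliminaries}\label{prelim}
\subsection{Marginal cells}
Let $V$ be finite, let $X_v$ take values in a finite set $\I_v$, and let $\I=\prod_{v\in V}\I_v$ be the set of cells. Unless stated otherwise,
$$k_v:=|\I_v|\ge 3,\qquad v\in V.$$
For $x\in\I$ and $A\subset V$, the set $[x]_A=\{y\in\I:\,y_A=x_A\}$ is a {\em marginal cell}. Its {\em type} is $A$, and we say that it {\em fixes} the variables in $A$. In particular $[x]_\emptyset=\I$ and $[x]_V=\{x\}$. The letters $E$ and $K$ always denote marginal cells, and $\tau(E)$ is the type of $E$. Two marginal cells are disjoint iff they fix some variable at different levels. If $E$ and $K$ meet, then $E\subset K$ iff $\tau(E)\supset\tau(K)$.

For a real table $r=(r(x),\,x\in\I)$ we write $r(E)=\sum_{x\in E}r(x)$ and $|r|=r(\I)$. The table $e_x$ has entry $1$ at $x$ and $0$ elsewhere, and $\N=\{0,1,\ldots\}$. A {\em $v$-step} is a passage from one cell to another that differs from it only in the variable $v$.

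\begin{lemma}\label{walk}
Let $\Pi$ be a partition of $K$ into marginal cells, $y\in K$ and $E^*\in\Pi$. One can go from $y$ to a point of $E^*$ by steps inside $K$ so that, at each $v$-step, the parts of $\Pi$ containing its two ends both fix $v$.
\end{lemma}
\begin{proof}
If $y\notin E^*$, then $E^*$ and the part containing $y$ fix some $v$ at different levels, and $v\notin\tau(K)$. Change $y_v$ to the level required by $E^*$. The new point lies in another part. That part does not contain $y$, so it fixes $v$. The number of disagreements with $E^*$ has decreased, and we repeat.
\end{proof}

\subsection{Predictive probabilities and the $\p$-Dirichlet}
Let $\bp=(\bp(x),\,x\in\I)$ be a random probability table, with moments
$$M(r)=\E\prod_{x\in\I}\bp(x)^{r(x)},\qquad r\in\N^\I.$$
They determine its law. We always assume that $M(r)>0$ for all $r$, that is, that every finite sample has positive probability. After a sample with counts $r$, the predictive probabilities are
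$$R_x(r)=\frac{M(r+e_x)}{M(r)},\qquad R_Y(r)=\sum_{x\in Y}R_x(r),\quad Y\subset\I.$$
By de Finetti's theorem, every positive function $M$ on $\N^\I$ with $M(0)=1$ and $\sum_xM(r+e_x)=M(r)$ is the moment function of a random table. Postulate (S) says that there are functions $F_x$ such that
\begin{equation}\label{S}
R_x(r)=F_x\big(r([x]_A),\,A\subset V\big),\qquad x\in\I,\ r\in\N^\I.
\end{equation}
Nothing is assumed about the functions $F_x$.

As in Massam and Weso\l owski (2016), a DAG is denoted by its parent function $\p$, and $\q_v=\p_v\cup\{v\}$. The table $\bp$ is {\em $\p$-Dirichlet} if it factorizes along $\p$ and the conditional distributions of $X_v$ given ${\bf X}_{\p_v}=m$, for all $v$ and $m$, are independent Dirichlet vectors. It is {\em $\cP$-Dirichlet} if it is $\p$-Dirichlet for every $\p\in\cP$. By Theorem 4.3 of that paper, the moments of a $\cP$-Dirichlet have the form
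\begin{equation}\label{MW}
M(r)=\frac{\prod_{A\in\qq}\ \prod_{E:\,\tau(E)=A}\,(\nu^A_E)_{r(E)}}{\prod_{B\in\pp}\ \prod_{E:\,\tau(E)=B}\,(\mu^B_E)_{r(E)}}.
\end{equation}
Here $(a)_n=a(a+1)\cdots(a+n-1)$, and $\qq$ and $\pp$ are finite lists of subsets of $V$, each entry having its own positive hyperparameters. For the hyper Dirichlet, $\qq$ lists the cliques, $\pp$ lists the separators and $\emptyset$, and all hyperparameters are margins of one positive table.

\section{Split Dirichlet distributions}\label{defs}
\begin{definition}
A {\em split} $\sigma$ consists of a marginal cell $K_\sigma$, its {\em context}, and a partition $\Pi_\sigma$ of $K_\sigma$ into at least two marginal cells. If $x\in K_\sigma$, we say that $\sigma$ {\em passes through} $x$, we denote by $E_\sigma(x)$ the part containing $x$, and we set
$$B_\sigma=\tau(K_\sigma),\qquad D_\sigma(x)=\tau(E_\sigma(x))\setminus B_\sigma\ne\emptyset.$$
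\end{definition}
Thus, at the cell $x$, the split draws the variables $D_\sigma(x)$ given the variables $B_\sigma$.

\begin{definition}
A random probability table is {\em split Dirichlet} if it has the law of
\begin{equation}\label{rep}
\bp(x)=\kappa(x)\prod_{\sigma\in\cS:\,x\in K_\sigma}\theta_\sigma\big(E_\sigma(x)\big),\qquad x\in\I,
\end{equation}
where $\cS$ is a finite, possibly empty, family of splits, the $\kappa(x)$ are positive constants, and the vectors $\theta_\sigma\sim\mathrm{Dir}(a_\sigma(E),\,E\in\Pi_\sigma)$ are independent.
\end{definition}

It is part of the definition that \eqref{rep} sums to one. The following operation produces tables for which this is automatic.

\begin{definition}
Let $\bp'$ be a positive random probability table and $\sigma$ a split such that the ratios $w(E)=\bp'(E)/\bp'(K_\sigma)$, $E\in\Pi_\sigma$, are not random. To {\em randomize} $\sigma$ is to multiply $\bp'$ on each $E\in\Pi_\sigma$ by $\theta(E)/w(E)$, where $\theta$ is a Dirichlet vector independent of $\bp'$.
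\end{definition}

The main examples come from families of splits that draw every variable.

\begin{definition}\label{cdag}
A finite family of splits is a {\em context-specific DAG} if, for each $x\in\I$, the splits through $x$ can be listed as $\sigma_1,\ldots,\sigma_m$ so that the sets $D_{\sigma_j}(x)$ partition $V$ and $B_{\sigma_j}\subset\bigcup_{i<j}D_{\sigma_i}(x)$ for all $j$.
\end{definition}

An ordinary DAG gives such a family: for each $v$, split every marginal cell of type $\p_v$ according to the value of $X_v$. Formula \eqref{rep} with $\kappa\equiv1$ is then the $\p$-Dirichlet.

\begin{example}\label{ex}
Take the graph $G$ of Example 3.1 of Massam and Weso\l owski (2016), with cliques $\{1,2,5\}$, $\{2,3,5\}$ and $\{3,4,5\}$, and let every variable have levels $1,2,3$. Draw $X_5$ first, with a $\mathrm{Dir}(3,3,3)$ prior. If $X_5=1$, draw $X_2$ given $X_5$ and then $X_3$ given $(X_2,X_5)$. Otherwise, draw $X_3$ given $X_5$ and then $X_2$ given $(X_3,X_5)$. Give all these conditional distributions $\mathrm{Dir}(1,1,1)$ priors. Finally, draw $X_1$ given $(X_2,X_5)$ and $X_4$ given $(X_3,X_5)$, with $\mathrm{Dir}(\frac13,\frac13,\frac13)$ priors. The direction of the edge between $2$ and $3$ depends on the value of $X_5$.
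\end{example}

\section{Moments}\label{mom}
\subsection{The moment formula}
Put $a_\sigma=\sum_{E\in\Pi_\sigma}a_\sigma(E)$. The moments of \eqref{rep} are
\begin{equation}\label{moments}
M(r)=\prod_{x\in\I}\kappa(x)^{r(x)}\prod_{\sigma\in\cS}\frac{\prod_{E\in\Pi_\sigma}(a_\sigma(E))_{r(E)}}{(a_\sigma)_{r(K_\sigma)}}.
\end{equation}
Consequently
\begin{equation}\label{prod}
R_x(r)=\kappa(x)\prod_{E\ni x}\rho_E\big(r(E)\big),
\end{equation}
where
\begin{equation}\label{rho}
\rho_E(z)=\prod_{\sigma:\,E\in\Pi_\sigma}\big(z+a_\sigma(E)\big)\Big/\prod_{\sigma:\,K_\sigma=E}(z+a_\sigma).
\end{equation}
For fixed $x$, the counts $r([x]_A)$, $A\subset V$, are linearly independent forms in $r$. Hence an expression \eqref{prod} in which each $\rho_E$ is a ratio of monic polynomials is {\em unique}. So the law determines $\kappa$ and the $\rho_E$, although it need not determine $\cS$. We write $\deg\rho_E$ for the degree of the numerator minus that of the denominator.

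\subsection{Example \ref{ex} continued}\label{excont}
Write $r_A$ for $r([x]_A)$. For $x_5=1$ we obtain, after cancellation,
$$R_x(r)=\frac{(r_{125}+\frac13)(r_{235}+1)(r_{345}+\frac13)}{(|r|+9)(r_{25}+3)(r_{35}+1)}.$$
For $x_5\ne1$, the last two factors of the denominator become $(r_{25}+1)(r_{35}+3)$. So the moments have the form \eqref{MW}, with the same lists $\qq$ and $\pp$ as the hyper Dirichlet on $G$.

However, this law is not $\p$-Dirichlet for any DAG with skeleton $G$. Suppose that it is, and that $2\to3$. Only vertex $4$ can then have parent set $\{3,5\}$. By uniqueness its hyperparameters would all be $\frac13$, so it cannot produce the factor $r_{35}+3$. The case $3\to2$ is symmetric.

\section{The split Dirichlet as a prior distribution}\label{prior}
\subsection{Conjugacy, parameter independence and acyclicity}
By \eqref{moments}, the posterior given counts $r$ is split Dirichlet with the same $\kappa$ and $\cS$ and with hyperparameters $a_\sigma(E)+r(E)$. The next result shows that the independent vectors $\theta_\sigma$ are conditional probabilities of $\bp$, and that they are arranged acyclically at each cell.

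\begin{theorem}\label{struct}
Let $\bp$ be a probability table given by \eqref{rep}.
\begin{itemize}
\item[(i)] For $E\in\Pi_\sigma$ we have $\bp(E)=\bp(K_\sigma)\,\theta_\sigma(E)$, and $\bp(K_\sigma)$ is a function of the $\theta_{\sigma'}$, $\sigma'\ne\sigma$.
\item[(ii)] For each $x$, the splits through $x$ can be listed as $\sigma_1,\ldots,\sigma_m$ so that $D_{\sigma_j}(x)$ is disjoint from $B_{\sigma_i}\cup D_{\sigma_i}(x)$ whenever $i<j$.
\end{itemize}
\end{theorem}
\begin{proof}
The sum of \eqref{rep} over $x$ is a polynomial in the $\theta_\sigma$. It equals $1$ almost surely, hence on the whole product of the closed simplices. With the other vectors fixed, it has the form $c_0+\sum_Ec_E\theta_\sigma(E)$, where $c_E\theta_\sigma(E)=\bp(E)$. Therefore $c_E=1-c_0=\bp(K_\sigma)$ for all $E$, which is (i).

Let $\sigma_1,\ldots,\sigma_n$ be distinct splits and let $w_i$ be a vector on $\Pi_{\sigma_i}$ with sum zero. Differentiating the same polynomial at an interior point in the directions $w_1,\ldots,w_n$ gives
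\begin{equation}\label{orth}
\sum_{y\in K_{\sigma_1}\cap\cdots\cap K_{\sigma_n}}c(y)\prod_{i=1}^nw_i\big(E_{\sigma_i}(y)\big)=0,\qquad\mbox{with all }c(y)>0.
\end{equation}
Suppose $v\in D_\sigma(x)$ and let $x'$ be one $v$-step from $x$. The parts $E_\sigma(x)$ and $E_\sigma(x')$ are distinct and both fix $v$. Let $w$ be $1$ on the first, $-1$ on the second and $0$ on the other parts. Then $w(E_\sigma(y))$ is $1$ at $y=x$, is nonnegative if $y_v=x_v$, and vanishes unless $y_v\in\{x_v,x'_v\}$.

If $v\in D_{\sigma_1}(x)\cap D_{\sigma_2}(x)$, take such vectors $w_1,w_2$ with two different levels $x'_v$. Only cells with $y_v=x_v$ contribute to \eqref{orth}, so the sum is positive, a contradiction. If there is a cycle $\sigma_1,\ldots,\sigma_n,\sigma_{n+1}=\sigma_1$ of splits through $x$ with $v_i\in D_{\sigma_i}(x)\cap B_{\sigma_{i+1}}$, take $w_i$ associated with $v_i$. Every $y$ in \eqref{orth} has $y_{v_i}=x_{v_i}$ for all $i$, so the sum is again positive. Thus the sets $D_\sigma(x)$ are disjoint and there is no such cycle, which gives (ii).
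\end{proof}

\subsection{Context-specific DAGs}
On a context-specific DAG, the hyperparameters can be chosen freely.

\begin{lemma}\label{norm}
If $\cS$ is a context-specific DAG and $\kappa\equiv1$, then \eqref{rep} sums to one for all probability vectors $\theta_\sigma$.
\end{lemma}
\begin{proof}
We use induction on $|V|$, the case $V=\emptyset$ being trivial. The first split $\sigma_1$ in the list of an arbitrary cell has context $\I$. Fix $E\in\Pi_{\sigma_1}$ and let $\sigma$ be another split whose context meets $E$. At each $y\in E\cap K_\sigma$, the set $D_\sigma(y)$ is disjoint from $D_{\sigma_1}(y)=\tau(E)$. So the walks of Lemma \ref{walk} for $\Pi_\sigma$ that start in $E$ stay in $E$, and every part of $\Pi_\sigma$ meets $E$. The traces on $E$ of these splits therefore form a context-specific DAG on $V\setminus\tau(E)$, with the same vectors $\theta_\sigma$. By induction, \eqref{rep} sums over $E$ to $\theta_{\sigma_1}(E)$. It remains to sum over $E\in\Pi_{\sigma_1}$.
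\end{proof}

\section{Characterizations by sufficientness}\label{char}
\subsection{The split Dirichlet}
\begin{theorem}\label{main}
Let $k_v\ge3$ for all $v\in V$ and let $\bp$ be a random probability table with positive moments. The following are equivalent.
\begin{itemize}
\item[(a)] Postulate {\rm(S)} holds.
\item[(b)] $M(r)=\prod_Ef_E(r(E))$ for some positive functions $f_E$ on $\N$, one for each marginal cell.
\item[(c)] $\bp$ is split Dirichlet.
\item[(d)] The law of $\bp$ is obtained from a nonrandom positive table by randomizing finitely many splits in succession.
\end{itemize}
\end{theorem}

The implications (d)$\Rightarrow$(c)$\Rightarrow$(b)$\Rightarrow$(a) follow from the definitions and \eqref{moments}. The implication (a)$\Rightarrow$(d) is proved in the Appendix.

For one variable, the only split is the partition of $\I$ into its points, and we recover the theorem of Johnson and Zabell. Condition (b) is an analogue for tables of the product form that defines the Gibbs partitions of Gnedin and Pitman (2006).

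As in Johnson's theorem, no variable can be allowed to be binary. If $k_1=2$, let the other variables be uniform and independent, and give the distribution of $X_1$ a prior with two atoms. Then (S) holds, because $|r|$ and $r([x]_{\{1\}})$ determine both counts of $X_1$. But a split Dirichlet law has connected support.

\subsection{Special cases}
\subsubsection{The symmetric postulate and the $\p$-Dirichlet}
\begin{theorem}\label{sym}
Condition \eqref{S} holds with a function $F_x=F$ that does not depend on $x$ iff there exist a DAG $\p$ on $V$ and numbers $a_v\in(0,\infty]$ such that
\begin{equation}\label{symrule}
R_x(r)=\prod_{v\in V}\frac{r([x]_{\q_v})+a_v}{r([x]_{\p_v})+k_va_v},
\end{equation}
where a factor with $a_v=\infty$ is read as $1/k_v$. Equivalently, $\bp$ factorizes along $\p$ and its conditional distributions are independent, those of $X_v$ being $\mathrm{Dir}(a_v,\ldots,a_v)$, or equal to the uniform distribution if $a_v=\infty$.
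\end{theorem}
\begin{proof}
Rule \eqref{symrule} clearly has the required form. For the converse we use induction on $|V|$, the case $V=\emptyset$ being trivial. By Theorem \ref{main}, \eqref{prod} and \eqref{rho} hold. By uniqueness, $\kappa$ is constant and $\rho_E=\rho_{\tau(E)}$ depends only on the type of $E$.

Fix a cell $y$. If no split passes through $y$, then $F$ is constant and we take all $a_v=\infty$. Otherwise let $\sigma$ be the last split through $y$ in the list of Theorem \ref{struct}(ii). Let $v\in D_\sigma(y)$ and $Q=\tau(E_\sigma(y))$. Among the contexts and parts containing $y$, only $E_\sigma(y)$ fixes $v$. So \eqref{rho} gives $\rho_Q(z)=z+a_v$ for some $a_v>0$, and $\rho_A=1$ for every other $A\ni v$.

Put $\p_v=Q\setminus\{v\}$. For all $x$, $R_x(r)$ is then the factor of $v$ in \eqref{symrule} multiplied by a function, the same for all $x$, of the counts $r([x]_A)$, $A\subset V\setminus\{v\}$. Summing over $x_v$ shows that this function is the predictive probability of $x_{V\setminus\{v\}}$. It depends only on the data on $V\setminus\{v\}$, so it is the predictive rule of the marginal table. We apply the induction hypothesis to that table and add $v$ as the last vertex.
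\end{proof}

The choice $a_v=1$ is the prior of Cooper and Herskovits. The choice $a_v=\alpha/\prod_{w\in\q_v}k_w$ is the prior known as BDeu.

\subsubsection{Context-specific DAGs}
The constants $\kappa$ account for probabilities that the prior treats as known. They disappear if a long run of identical observations leads us to expect one more, that is, if
\begin{equation}\label{learn}
\lim_{n\to\infty}R_x(ne_x)=1,\qquad x\in\I.
\end{equation}

\begin{theorem}\label{cs}
Postulate {\rm(S)} and condition \eqref{learn} hold iff $\bp$ has the law \eqref{rep} with $\kappa\equiv1$ and $\cS$ a context-specific DAG. Every context-specific DAG occurs, with arbitrary positive hyperparameters.
\end{theorem}
\begin{proof}
For a split Dirichlet law, $R_x(ne_x)\to\kappa(x)$. In view of Theorems \ref{main} and \ref{struct} and Lemma \ref{norm}, it remains to show that the sets $D_\sigma(x)$ cover $V$ when $\kappa\equiv1$. Suppose they miss $v$, and let $x'$ be one $v$-step from $x$. In \eqref{rep}, take $\theta_\sigma$ concentrated on $E_\sigma(x)$ for the splits through $x$, and positive for the others. Then $x$ has probability $1$. Every split through both $x$ and $x'$ has $E_\sigma(x')=E_\sigma(x)$, so $x'$ has positive probability. This is impossible, since \eqref{rep} sums to one on the closed simplices.
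\end{proof}

\subsubsection{DAG models and the moment formula}
The {\em model} of $\bp$ is the set of positive tables in the support of its law. A {\em relabelling} permutes the levels of each variable separately.

\begin{theorem}\label{dag}
The following are equivalent.
\begin{itemize}
\item[(i)] The moments of $\bp$ have the form \eqref{MW} for some lists $\qq$ and $\pp$ and some positive hyperparameters.
\item[(ii)] {\rm(S)} and \eqref{learn} hold, and the model is invariant under relabellings.
\item[(iii)] $\bp$ has the law \eqref{rep} for a context-specific DAG with $\kappa\equiv1$, and its model is the set of all positive tables that factorize along some ordinary DAG $\p$.
\end{itemize}
In that case $\p$ can be chosen so that, for every $E$,
\begin{equation}\label{imset}
\deg\rho_E=\#\{v:\,\q_v=\tau(E)\}-\#\{v:\,\p_v=\tau(E)\}.
\end{equation}
Thus, up to entries common to both lists, $\qq$ and $\pp$ are $(\q_v,\,v\in V)$ and $(\p_v,\,v\in V)$.
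\end{theorem}
\begin{proof}
Under (i), condition (b) of Theorem \ref{main} holds, and $\kappa\equiv1$ by uniqueness, so \eqref{learn} holds. Hence Theorem \ref{cs} applies in all three cases. The model consists of the tables \eqref{rep} with positive $\theta_\sigma$. For a positive table $u$, the function $\sum_xu(x)\log p(x)$ has a unique maximum over the model. It is attained at $\theta_\sigma(E)=u(E)/u(K_\sigma)$, that is, at the table
$$\Phi_x(u)=\prod_{E\ni x}u(E)^{\deg\rho_E}.$$
The map $\Phi$ fixes each point of the model, so the model is its image.

Consider the condition $(*)$ that $\deg\rho_E$ depends only on $\tau(E)$. Clearly (i) implies $(*)$. Conversely, $(*)$ gives (i) once we insert cancelling factors in \eqref{rho}, so that all marginal cells of one type have the same numbers of factors.

Assume $(*)$. Fix $x$, list its splits as in Definition \ref{cdag}, and order each $D_{\sigma_j}(x)$ arbitrarily. Let the parents of $v\in D_{\sigma_j}(x)$ be $B_{\sigma_j}$ together with the predecessors of $v$ in $D_{\sigma_j}(x)$. This defines a DAG. By telescoping, \eqref{imset} holds for $E\ni x$, and by $(*)$ it holds for all $E$. So $\Phi_y(u)=\prod_vu([y]_{\q_v})/u([y]_{\p_v})$ for all $y$, and (iii) follows.

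It is clear that (iii) implies (ii). Under (ii), $\Phi$ commutes with relabellings. Uniqueness of its exponents then gives $(*)$.
\end{proof}

Formula \eqref{MW} alone, with no graph and no constraint on the hyperparameters, therefore forces the Markov property of a DAG and a representation by independent Dirichlet vectors. Section \ref{excont} shows that it does not force one set of directions valid in all contexts.

\subsubsection{The hyper Dirichlet distribution}
\begin{theorem}\label{hd}
The table $\bp$ is hyper Dirichlet for some decomposable graph iff {\rm(S)} holds, the model is invariant under relabellings, and there are positive numbers $\alpha$ and $\alpha_K$ such that
\begin{equation}\label{one}
R_K(r)=\frac{r(K)+\alpha_K}{|r|+\alpha}\qquad\mbox{whenever }|\tau(K)|=1.
\end{equation}
\end{theorem}
\begin{proof}
The hyper Dirichlet has these properties by Theorem \ref{dag}, since it is conjugate and has Dirichlet margins on the cliques.

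Conversely, \eqref{one} implies \eqref{learn}, because $1-R_x\le\sum_v(1-R_{[x]_{\{v\}}})$. So Theorem \ref{dag} applies. Take any representation of $\bp$ by a context-specific DAG and put $Z_\sigma=R_{K_\sigma}/(r(K_\sigma)+a_\sigma)$. Theorem \ref{struct}(i), applied to the posterior, gives
$$R_E=Z_\sigma\,\big(r(E)+a_\sigma(E)\big),\qquad E\in\Pi_\sigma.$$
Let $y'$ be one $v$-step from $y$ and let $K=[y]_{\{v\}}$. We differentiate the rational identity \eqref{one} in the direction $e_y-e_{y'}$. By \eqref{prod},
$$\sum_{E\ni y,\ v\in\tau(E)}R_E(r)\,\frac{\rho_E'}{\rho_E}\big(r(E)\big)=\frac1{|r|+\alpha}.$$
By \eqref{rho}, a split $\sigma$ through $y$ contributes $Z_\sigma$ to the left side if $E_\sigma(y)$ fixes $v$, and a further $-Z_\sigma$ if $K_\sigma$ does. Only the split with $v\in D_\sigma(y)$ remains. As $y$ and $v$ are arbitrary,
\begin{equation}\label{Z}
Z_\sigma=1/(|r|+\alpha)\qquad\mbox{for every }\sigma.
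\end{equation}

Put $\lambda=\E\,\bp$. At $r=0$, \eqref{Z} gives $a_\sigma(E)=\alpha\lambda(E)$ and $a_\sigma=\alpha\lambda(K_\sigma)$. Hence $\rho_E(z)=(z+\alpha\lambda(E))^{\deg\rho_E}$. By \eqref{imset}, $\bp$ is $\p$-Dirichlet with hyperparameters $\alpha\lambda([x]_{\q_v})$.

We now apply \eqref{Z} to the splits of $\p$. If $\tau(K)=\p_v\ne\emptyset$, it gives $R_K=(r(K)+\alpha\lambda(K))/(|r|+\alpha)$. On the other hand, $R_K$ depends only on the $\q_w$-margins of $r$ for the vertices $w$ that precede $v$ in a topological order. These margins determine $r(K)$ only if $\p_v\subset\q_w$ for one such $w$. (Otherwise, adding the table $\xi_x$ from the proof of Lemma \ref{rat} changes $r(K)$ and none of them.) By induction along the order, all the sets $\q_v$ are complete. So $\p$ is moral and its skeleton is decomposable. Since the hyperparameters are margins of the single table $\alpha\lambda$, the law is hyper Dirichlet.
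\end{proof}

\section{Conclusion}
The directed factorization, the local and global independence of the parameters and their Dirichlet form all follow from one statement about prediction: the past bears on a cell only through the number of times each of its margins has been seen. With symmetry of labels, this statement gives DAG models with symmetric Dirichlet priors. Without it, we obtain a conjugate family that contains the $\cP$-Dirichlet laws and in which directions may vary with the context.

When all variables are binary, the marginal counts of one cell determine the whole table, so every prior satisfies (S). We have not determined whether condition (b) of Theorem \ref{main} still implies (c) in that case.

\vspace{5mm}
\small
\noindent{\bf References}
\begin{enumerate}
\item {\sc Bacallado, S., Battiston, M., Favaro, S., Trippa, L.}, Sufficientness postulates for Gibbs-type priors and hierarchical generalizations. {\em Statist. Sci.} {\bf 32} (2017), 487--500.
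\item {\sc Boutilier, C., Friedman, N., Goldszmidt, M., Koller, D.}, Context-specific independence in Bayesian networks. {\em Proc. 12th Conf. on Uncertainty in Artificial Intelligence} (1996), 115--123.
\item {\sc Camerlenghi, F., Favaro, S.}, On Johnson's ``sufficientness'' postulates for features-sampling models. arXiv:2111.02456 (2021).
\item {\sc Cooper, G.F., Herskovits, E.}, A Bayesian method for the induction of probabilistic networks from data. {\em Machine Learn.} {\bf 9} (1992), 309--347.
\item {\sc Dawid, A.P., Lauritzen, S.L.}, Hyper Markov laws in the statistical analysis of decomposable graphical models. {\em Ann. Statist.} {\bf 21} (1993), 1272--1317.
\item {\sc Dennis, S.Y.}, On the hyper-Dirichlet type 1 and hyper-Liouville distributions. {\em Comm. Statist. Theory Methods} {\bf 20} (1991), 4069--4081.
\item {\sc Diaconis, P., Sturmfels, B.}, Algebraic algorithms for sampling from conditional distributions. {\em Ann. Statist.} {\bf 26} (1998), 363--397.
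\item {\sc Duarte, E., Marigliano, O., Sturmfels, B.}, Discrete statistical models with rational maximum likelihood estimator. {\em Bernoulli} {\bf 27} (2021), 135--154.
\item {\sc Freeman, G., Smith, J.Q.}, Bayesian MAP model selection of chain event graphs. {\em J. Multivar. Anal.} {\bf 102} (2011), 1152--1165.
\item {\sc Geiger, D., Heckerman, D.}, A characterization of the Dirichlet distribution through global and local parameter independence. {\em Ann. Statist.} {\bf 25} (1997), 1344--1369.
\item {\sc Gnedin, A., Pitman, J.}, Exchangeable Gibbs partitions and Stirling triangles. {\em J. Math. Sci.} {\bf 138} (2006), 5674--5685.
\item {\sc Heckerman, D., Geiger, D., Chickering, D.M.}, Learning Bayesian networks: the combination of knowledge and statistical data. {\em Machine Learn.} {\bf 20} (1995), 197--243.
\item {\sc Huh, J.}, Varieties with maximum likelihood degree one. {\em J. Algebr. Stat.} {\bf 5} (2014), 1--17.
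\item {\sc Johnson, W.E.}, Probability: the deductive and inductive problems. {\em Mind} {\bf 41} (1932), 409--423.
\item {\sc Massam, H., Weso\l owski, J.}, A new prior for discrete DAG models with a restricted set of directions. {\em Ann. Statist.} {\bf 44} (2016), 1010--1037. Statements are numbered as in arXiv:1412.0972.
\item {\sc Milch, B., Marthi, B., Sontag, D., Russell, S., Ong, D.L., Kolobov, A.}, Approximate inference for infinite contingent Bayesian networks. {\em Proc. 10th Int. Workshop on Artificial Intelligence and Statistics} (2005).
\item {\sc Romeijn, J.-W.}, Analogical predictions for explicit similarity. {\em Erkenntnis} {\bf 64} (2006), 253--280.
\item {\sc Rusakov, D., Geiger, D.}, On parameter priors for discrete DAG models. {\em Proc. 8th Int. Workshop on Artificial Intelligence and Statistics} (2001), 259--264.
\item {\sc Smith, J.Q., Anderson, P.E.}, Conditional independence and chain event graphs. {\em Artificial Intelligence} {\bf 172} (2008), 42--68.
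\item {\sc Spiegelhalter, D.J., Lauritzen, S.L.}, Sequential updating of conditional probabilities on directed graphical structures. {\em Networks} {\bf 20} (1990), 579--605.
\item {\sc Zabell, S.L.}, W.~E.~Johnson's ``sufficientness'' postulate. {\em Ann. Statist.} {\bf 10} (1982), 1090--1099.
\item {\sc Zabell, S.L.}, Characterizing Markov exchangeable sequences. {\em J. Theor. Probab.} {\bf 8} (1995), 175--178.
\end{enumerate}
\normalsize

\section{Appendix}
We prove that (a) implies (d) in Theorem \ref{main}, so (S) is assumed throughout. We first show that the predictive rule is a product of functions of single counts, and then that these functions are rational. We then find one split that can be removed, and conclude by induction.

The signed tables in Lemma \ref{rat} are the usual moves that preserve margins, see Diaconis and Sturmfels (1998). Using a third level to obtain linearity is Johnson's idea. Lemma \ref{line} is the method of characteristics. A similar symmetry of logarithmic derivatives is found in the Horn form of rational maximum likelihood estimators, see Huh (2014) and Duarte, Marigliano and Sturmfels (2021).

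\subsection{The product form}
\begin{lemma}\label{pf}
Formula \eqref{prod} holds on $\N^\I$ for some constants $\kappa(x)>0$ and some functions $\rho_E:\N\to(0,\infty)$.
\end{lemma}
\begin{proof}
The {\em profile} of $r$ at $x$ is the vector $n=(n_T,\,T\subset V)$, where $n_T$ counts the observations that agree with $x$ exactly on $T$. Every vector of nonnegative integers is a profile, and $r([x]_A)=z_A(n):=\sum_{T\supset A}n_T$. By (S), $\log R_x(r)=f_x(n)$ for some function $f_x$.

Let $\epsilon_S$ be the unit profile at $S$, and let $\Delta_Sf(n)=f(n+\epsilon_S)-f(n)$. We view a profile as a list of sets, and we write $n^S$ for the profile obtained by intersecting every member with $S$.

Let $x$ and $y$ agree exactly on $S$. For each $v$ choose a level $o_v\notin\{x_v,y_v\}$. Given $n$, let $r$ have $n_T$ observations at the cell equal to $x$ on $T$ and to $o$ off $T$. The profile of $r$ is $n$ at $x$ and $n^S$ at $y$. From the identity $R_x(r+e_y)/R_x(r)=R_y(r+e_x)/R_y(r)$ we get
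\begin{equation}\label{exch}
\Delta_Sf_x(n)=\Delta_Sf_y(n^S).
\end{equation}
Since $(n^S)^S=n^S$, it follows that $\Delta_Sf_x(n)=\Delta_Sf_x(n^S)$.

By M\"obius inversion, define functions $g_{x,A}$ on $\N$ through
$$f_x(t\epsilon_S)-f_x(0)=\sum_{A\subset S}g_{x,A}(t),\qquad S\subset V,$$
and put $h(n)=f_x(n)-f_x(0)-\sum_Ag_{x,A}(z_A(n))$. Then $h(t\epsilon_S)=0$ for all $t$ and $S$. Adding $\epsilon_S$ changes only the $z_A$ with $A\subset S$, and for these $z_A(n^S)=z_A(n)$. Hence $\Delta_Sh(n)=\Delta_Sh(n^S)$.

Suppose that $h$ vanishes on lists of length $m$. For such a list $n$ we get $h(n+\epsilon_S)=h(n^S+\epsilon_S)$. So, on lists of length $m+1$, $h$ is unchanged when all members are intersected with one of them. Doing this with each member in turn makes all members equal, and there $h=0$. By induction $h\equiv0$.

It remains to show that $g_{x,A}$ depends on $x$ only through $x_A$. By \eqref{exch} for multiples of $\epsilon_S$, the quantity $f_x(t\epsilon_S)-f_x(0)$ is the same for two cells that agree exactly on $S$. If $x_S=x'_S$, some cell agrees exactly on $S$ with each of $x$ and $x'$, because $k_v\ge3$. So this quantity depends only on $x_S$. We can therefore take $\rho_{[x]_A}=\exp g_{x,A}$ and $\kappa(x)=R_x(0)$.
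\end{proof}

\subsection{Rationality}
For a marginal cell $K$, a cell $x\in K$ and a table $t$, put
$$G^K_x(t)=\prod_{E:\,x\in E\subset K}\rho_E\big(t(E)\big),\qquad \Psi_K(r;t)=\sum_{x\in K}\frac{R_x(r)}{G^K_x(r)}\,G^K_x(t).$$
Only the entries of $t$ on $K$ matter, and $\Psi_K(r;r)=R_K(r)$. The coefficients $R_x(r)/G^K_x(r)$ involve only counts of marginal cells whose type does not contain $\tau(K)$.

\begin{lemma}\label{rat}
Each $\rho_E$ is the restriction to $\N$ of a rational function. For every $K$, the rational function $\Psi_K(r;t)$ is affine in $t$.
\end{lemma}
\begin{proof}
For $K=\I$ we have $\Psi_K=1$. Let $A=\tau(K)\ne\emptyset$. For $v\in A$ choose two distinct levels $i_v$ and $j_v$, different from the level at which $K$ fixes $v$. With $\delta$ denoting unit vectors on the sets $\I_v$, put for $x\in K$
$$\xi_x=\bigotimes_{v\in A}(\delta_{x_v}-\delta_{i_v})\otimes\bigotimes_{v\notin A}\delta_{x_v},$$
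and define $\eta_x$ in the same way with $j_v$ in place of $i_v$. For tables $t$ and $t'$ supported on $K$, let $\xi=\sum_xt(x)\xi_x$ and $\eta=\sum_xt'(x)\eta_x$.

On $K$ these tables equal $t$ and $t'$. They give mass zero to every marginal cell whose type does not contain $A$. Therefore
$$\sum_{K':\,\tau(K')=A}\Psi_{K'}(r;r+\xi+\eta)=R_\I(r+\xi+\eta)=1.$$
On each $K'\ne K$, either all the $\xi_x$ or all the $\eta_x$ vanish. So the term of $K'$ depends on at most one of $t$ and $t'$. Taking the alternating sum over $(t,t')$, $(t,0)$, $(0,t')$ and $(0,0)$, we obtain
\begin{equation}\label{cauchy}
\Psi_K(r;r+t+t')-\Psi_K(r;r+t)-\Psi_K(r;r+t')+\Psi_K(r;r)=0,
\end{equation}
provided that $r$, $r+\xi$, $r+\eta$ and $r+\xi+\eta$ belong to $\N^\I$.

Let $r_N$ be $0$ on $K$ and $N$ elsewhere. Then \eqref{cauchy} applies to $r_N$ and all $t,t'$ with entries in $\{0,\ldots,N\}$. So, for a fixed $y\in K$, the function $n\mapsto\Psi_K(r_N;ne_y)$ is affine on $\{0,\ldots,N\}$. This is also true for $K=\I$.

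Suppose by induction that $\rho_E$ is rational for all $E\subsetneq K$. Then $\Psi_K(r_N;ne_y)=\rho_K(n)H_N(n)$, where $H_N$ is positive on $\N$ and is a linear combination of finitely many rational functions that do not depend on $N$. Thus $\rho_K$ agrees on $\{0,\ldots,N\}$ with a ratio of polynomials whose degrees are bounded independently of $N$. For large $N$, any two of these ratios agree at enough points to coincide. Hence $\rho_K$ is rational.

Now $R_\I=1$ is an identity of rational functions, and so is \eqref{cauchy}. Differentiating \eqref{cauchy} once in $t$ and once in $t'$ shows that $\Psi_K(r;\cdot)$ is affine.
\end{proof}

Each $\rho_E$ is positive on $\N$, so it has a positive leading coefficient. We move these coefficients into $\kappa$ and assume from now on that each $\rho_E$ is a ratio of monic polynomials. We call $E$ {\em active} if $\rho_E\ne1$. Choose $L>0$ so that every $\rho_E$ is finite and positive on $(L,\infty)$, and let $\Omega=(L,\infty)^\I$.

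Fix $r\in\Omega$ and let all entries of $t$ equal $n$. The terms of $\Psi_K(r;t)$ are rational in $n$ with positive leading coefficients, and their sum is affine. Hence
\begin{equation}\label{deg}
\sum_{E:\,x\in E\subset K}\deg\rho_E\le1\qquad\mbox{for all }K\mbox{ and all }x\in K.
\end{equation}

\begin{lemma}\label{line}
Let $r\in\Omega$ and $R(r)=(R_x(r),\,x\in\I)$. Then $R(r+sR(r))=R(r)$ for all small real $s$.
\end{lemma}
\begin{proof}
By \eqref{prod}, $\partial_y\log R_x=\sum_{E\ni x,y}(\rho'_E/\rho_E)(r(E))$, which is symmetric in $x$ and $y$. Differentiating $\sum_xR_x=1$ gives
$$0=\sum_xR_x\,\partial_y\log R_x=\sum_xR_x\,\partial_x\log R_y.$$
So each $R_y$ is constant along the integral curves of the vector field $R$. These curves are therefore straight lines, traversed at constant velocity.
\end{proof}

\subsection{Finding a split}
\begin{lemma}\label{find}
If some marginal cell is active, there exist an active marginal cell $K$, a partition $\Pi$ of $K$ into at least two marginal cells, and numbers $a_E>0$ with sum $a$, such that
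\begin{equation}\label{polya}
\rho_E(z)=z+a_E\qquad\mbox{and}\qquad R_E(r)=R_K(r)\,\frac{r(E)+a_E}{r(K)+a},\qquad E\in\Pi.
\end{equation}
\end{lemma}
\begin{proof}
If all the $\rho_E$ were polynomials, $\sum_xR_x$ would be unbounded on constant tables. So we can choose $K$ minimal under inclusion such that $\rho_K$ is not a polynomial. Let $-b$ be a pole of $\rho_K$, a priori complex.

Call $E$ {\em inner} if it is active and $E\subsetneq K$, and let $\J(x)$ be the set of inner cells containing $x$. For inner $E$, $\rho_E$ is a polynomial. Applying \eqref{deg} to the marginal cells strictly contained in $K$, we obtain two facts.
\begin{itemize}
\item[(I1)] If $E$ is inner, then $\rho_E(z)=z+a_E$, with $a_E=\rho_E(0)>0$.
\item[(I2)] If $x\in K$ and $v\notin\tau(K)$, at most one member of $\J(x)$ fixes $v$.
\end{itemize}
For (I2), note that all such members are contained in $K\cap[x]_{\{v\}}$. Writing $G_x$ for $G_x^K$, we have
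\begin{equation}\label{G}
G_x(t)=\rho_K\big(t(K)\big)\prod_{E\in\J(x)}\big(t(E)+a_E\big).
\end{equation}
Call an inner cell $E$ {\em good} if, identically in $r$,
\begin{equation}\label{good}
\frac{r(E)+a_E}{R_E(r)}=\frac{r(K)+b}{R_K(r)}.
\end{equation}
It suffices to find a partition of $K$ into good cells. Indeed, solving \eqref{good} for $R_E$ and summing over the partition gives $b=a$, and \eqref{polya} follows. We proceed in four steps.

\vspace{2mm}\noindent
{\bf (1)} {\em Every $y\in K$ lies in a good cell.}
For $r\in\Omega$, we compute in two ways the slope of the affine function $\Psi_K(r;\cdot)$ in the direction $e_y$. Its derivative at $t=r$ is
$$\sum_{E:\,y\in E\subset K}R_E(r)\,\frac{\rho'_E}{\rho_E}\big(r(E)\big).$$
The slope is also the limit of $\Psi_K(r;ne_y)/n$ as $n\to\infty$. By \eqref{G}, the degree of $G_x(ne_y)$ in $n$ is $\deg\rho_K+|\J(x)\cap\J(y)|$. By \eqref{deg} at $x$ and at $y$, this degree is at most $1$, and it can equal $1$ only if $\J(x)=\J(y)$. When it equals $1$, we have $G_x=G_y$ and $G_x(ne_y)/n\to1$. So the slope is $R_Y(r)/G_y(r)$ for a set $Y\subset K$, possibly empty, that does not depend on $r$. Hence
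\begin{equation}\label{slope}
G_y(r)\sum_{E:\,y\in E\subset K}R_E(r)\,\frac{\rho'_E}{\rho_E}\big(r(E)\big)=R_Y(r),\qquad r\in\Omega.
\end{equation}

We evaluate \eqref{slope} at $r+sR(r)$ for small $s$. By Lemma \ref{line}, the right side is constant and the left side is $\frac{d}{ds}G_y(r+sR(r))$. So the rational function $s\mapsto G_y(r+sR(r))$ is affine. Its first factor in \eqref{G} has a pole at $s=-(r(K)+b)/R_K(r)$, so one of the linear factors vanishes there. Thus, for each $r\in\Omega$, \eqref{good} holds for some $E\in\J(y)$. Since $\J(y)$ is finite and $\Omega$ is open, one of these rational equations holds identically.

\vspace{2mm}
Call an inner cell {\em free} if its indicator is not in the linear span of ${\bf 1}_K$ and the indicators of the other inner cells. The members of a partition of $K$ into inner cells are not free.

\vspace{2mm}\noindent
{\bf (2)} {\em Some point of $K$ lies in no free cell.}
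If $E$ is free, there is a real table $d_E$ on $K$ with total zero that gives mass $1$ to $E$ and mass $0$ to every other inner cell. Suppose that two distinct free cells $E$ and $E'$ meet, and fix $r\in\Omega$. By \eqref{G}, the mixed derivative of $\Psi_K(r;t)$ at $t=0$ in the directions $d_E$ and $d_{E'}$ is
$$\rho_K(0)\sum_{x\in E\cap E'}\frac{R_x(r)}{G_x(r)}\prod_{E''\in\J(x)\setminus\{E,E'\}}a_{E''}>0.$$
This contradicts Lemma \ref{rat}. So the free cells are pairwise disjoint. If they covered $K$, they would form a partition of $K$ and would not be free.

\vspace{2mm}\noindent
{\bf (3)} {\em An inner cell $E_0$ that is not free belongs to a partition of $K$ into inner cells.}
There are coefficients $\gamma_E$, indexed by the inner cells, such that $\gamma_{E_0}\ne0$ and $\sum_E\gamma_E{\bf 1}_E$ is constant on $K$. Let $\G(x)$ be the set of $E\in\J(x)$ with $\gamma_E\ne0$. For $v\notin\tau(K)$, the member of $\G(x)$ that fixes $v$ is unique if it exists, by (I2). We call it the {\em $v$-cell} at $x$.

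Consider a $v$-step from $x$ to $x'$ inside $K$. A marginal cell that does not fix $v$ contains both points or neither. As $\sum_E\gamma_E{\bf 1}_E$ is constant, there is a $v$-cell at $x$ iff there is one at $x'$. The step thus defines a bijection $\G(x)\to\G(x')$, which sends the $v$-cell to the $v$-cell and leaves the other members unchanged. Composing these bijections, we transport $\G(x)$ along any path in $K$.

We claim that the transport depends only on the ends of the path. Two successive $v$-steps act as one $v$-step, or as none if they return to the start. Any two paths with the same ends are related by such mergers and by exchanges of successive steps in different variables. So it suffices to show that transport around a square, formed by steps in two variables $v$ and $w$, is the identity. This can be checked at any one corner. Members that fix neither $v$ nor $w$ are never changed. If at each corner at most one member fixes $v$ or $w$, there is nothing more to prove.

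Otherwise, some corner $x$ has a $v$-cell $E_v$ and a different $w$-cell $E_w$. Then $E_v$ does not fix $w$, and $E_w$ does not fix $v$. The $w$-step followed by the $v$-step takes $E_v$ to the $v$-cell at the opposite corner. If the $v$-step comes first, it leads to a point of $E_w$, so the $v$-cell at that point does not fix $w$. The $w$-step leaves this cell unchanged, and we again reach the $v$-cell at the opposite corner. The same argument applies to $E_w$, and the claim is proved.

Now transport $E_0$ from one of its points to each $y\in K$, and call the result $E(y)$. Then $y\in E(y)$. If $y'\in E(y)$, a path from $y$ to $y'$ inside $E(y)$ shows that $E(y')=E(y)$. So the cells $E(y)$ form a partition of $K$ that contains $E_0$.

\vspace{2mm}\noindent
{\bf (4)} {\em There is a partition of $K$ into good cells.}
Among the points given by (2), choose $y$ lying in as few good cells as possible. By (1), $y$ lies in a good cell $E_0$. This cell is not free, so by (3) it belongs to a partition $\Pi$ of $K$ into inner cells.

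Suppose that some $E^*\in\Pi$ is not good, and walk from $y$ to a point $y^*\in E^*$ as in Lemma \ref{walk}. At each $v$-step, the parts of $\Pi$ at both ends fix $v$. By (I2), no other inner cell at either end fixes $v$, so the other inner cells containing the point do not change. Therefore $\J(y^*)$ is $\J(y)$ with $E_0$ replaced by $E^*$. The point $y^*$ lies in no free cell and in fewer good cells than $y$, a contradiction. So every part of $\Pi$ is good.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
We prove (a)$\Rightarrow$(d) by induction on the number of active marginal cells. If there is none, then $R_x=\kappa(x)$ and $M(r)=\prod_x\kappa(x)^{r(x)}$, so $\bp$ is the nonrandom table $\kappa$.

Otherwise take $K$, $\Pi$ and $a_E$ from Lemma \ref{find}, put $w(E)=a_E/a$, and define
\begin{equation}\label{peel}
M'(r)=M(r)\,(a)_{r(K)}\prod_{E\in\Pi}\frac{w(E)^{r(E)}}{(a_E)_{r(E)}},\qquad R'_x(r)=\frac{M'(r+e_x)}{M'(r)}.
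\end{equation}
Then $R'_x=R_x$ for $x\notin K$, and
$$R'_x(r)=R_x(r)\,w(E)\,\frac{r(K)+a}{r(E)+a_E},\qquad x\in E\in\Pi.$$
By \eqref{polya}, $R'_E=w(E)R_K$. Hence $R'_K=R_K$ and $\sum_xR'_x=1$. By de Finetti's theorem, $M'$ is the moment function of a random probability table $\bp'$.

The rule $R'$ has the form \eqref{prod}, so it satisfies (S). The parts of $\Pi$ are no longer active. The only other function that has changed is $\rho_K$, and $K$ was already active. By the induction hypothesis, $\bp'$ satisfies (d). In particular, it is positive.

The identity $R'_E=w(E)R'_K$ says that $\bp'(E)-w(E)\bp'(K)$ is orthogonal in $L^2$ to every monomial in $\bp'$. It is then orthogonal to itself, so $\bp'(E)/\bp'(K)=w(E)$ almost surely. We can therefore randomize the split $(K,\Pi)$ in $\bp'$ with a $\mathrm{Dir}(a_E,\,E\in\Pi)$ vector. By \eqref{peel}, the resulting table has moments $M$, so it has the law of $\bp$.
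\end{proof}

\end{document}
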